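\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\val}{\operatorname{val}}

\title{On-Demand Probing: Solving Zero-Sum Games with Optimally Few Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programming, boosting and robust learning all reduce to zero-sum games, often with payoff matrices too large to read.
In 1995, Grigoriadis and Khachiyan showed that $O(n\log(n)/\eps^2)$ entries of an $n\times n$ game suffice to find an $\eps$-equilibrium.
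In this paper, we show that this bound is not optimal and we determine the optimal one.
For failure probability $\delta\le 1/3$ and accuracy $n^{-1/2+\Omega(1)}\le\eps\le 10^{-3}$, the expected number of entries required is
\[
\Theta\Big(\frac{n}{\eps^2}\,\log\min\Big\{n,\ \frac{\log n}{\eps\delta}\Big\}\Big).
\]
At constant accuracy and confidence this is $\Theta(n\log\log n)$, and our algorithm also runs in that time.
The same bound is tight for coarse correlated equilibria of bimatrix games, and the method improves the query complexity of sublinear linear classification.
Our algorithm builds on the on-demand game dynamics that Haghtalab, Jordan and Zhao developed for multi-distribution learning.
Its new component is a no-regret player whose analysis takes a union bound over the rounds of play in place of the available actions.
\end{abstract}

\section{Introduction}
An approximate equilibrium of a zero-sum game can be found without looking at most of the game.
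The algorithm of Grigoriadis and Khachiyan~\cite{GK} runs multiplicative weights for $O(\log(n)/\eps^2)$ rounds and reads one sampled row and one sampled column in each round.
It is the template for sublinear algorithms in machine learning~\cite{CHW} and for query-efficient algorithms in general games~\cite{FS,GR}.
To our knowledge, its bound of $O(n\log(n)/\eps^2)$ queries has been neither improved nor matched by a lower bound, even for constant $\eps$.
We study how many queries are really needed.

The logarithm appears to be forced in two separate ways.
First, approximate equilibria can require support of size $\Omega(\log(n)/\eps^2)$~\cite{Alt,KY}, so evaluating every row against the output already costs $n\log(n)/\eps^2$ queries.
Second, an algorithm that estimates payoffs from a few entries per row will badly underestimate some rows.
One overlooked row is enough to ruin the output, and excluding this by a union bound costs $\log n$ again.

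Haghtalab, Jordan and Zhao~\cite{HJZ} met a version of the first obstacle in multi-distribution learning, where a learner with a class $\cH$ plays against an auditor who chooses among $n$ data distributions.
Their auditor does not sample every distribution in every round.
It samples \emph{on demand}, separately from the learner, and as a result the two players' costs add: $O(\eps^{-2}(\log|\cH|+n\log n))$ samples suffice.
The second obstacle remains, in the term $n\log n$.
However, the corresponding term in the lower bound they state is only $n\log\min\{n,\log|\cH|\}$.
For a square game, where $|\cH|=n$, this suggests the rate $n\log\log n$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcl}
\toprule
Problem & Complexity & Result & Earlier bound\\
\midrule
Zero-sum games, upper & $\eps^{-2}n\log\frac{\log n}{\eps}$ & \ref{thm:upper} & $\eps^{-2}n\log n$~\cite{GK}\\
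Zero-sum games, lower & $\eps^{-2}n\log\frac{\log n}{\eps}$ & \ref{thm:lower} & $\eps^{-2}n$ (Euclidean variant)~\cite{CHW}\\
Coarse correlated equilibria & $\eps^{-2}n\log\frac{\log n}{\eps}$ (tight) & \ref{cor:cce} & $\eps^{-2}n\log n$~\cite{GR}\\
Linear classification & $\eps^{-2}\big(d+n\log\frac{\log n}{\eps}\big)$ & \ref{cor:margin} & $\eps^{-2}(d+n)\log n$~\cite{CHW}\\
Multi-distribution learning & $\eps^{-2}\big(\log|\cH|+n\log\frac{\log(n|\cH|)}{\eps}\big)$ & \ref{cor:mdl} & $\eps^{-2}(\log|\cH|+n\log n)$~\cite{HJZ}\\
\bottomrule
\end{tabular}
\caption{Query and sample bounds at constant failure probability, up to constant factors. Our lower bounds assume $\eps\ge n^{-1/2+\Omega(1)}$. The last row is an improvement when $\log|\cH|$ and $1/\eps$ are $n^{o(1)}$.}
\label{tab:summary}
\end{table}

In this paper, we prove that this is the true rate for matrix games, and we find its dependence on accuracy and confidence.
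Table~\ref{tab:summary} lists the results.
\begin{itemize}
\item[-] \emph{A faster algorithm.}
Theorem~\ref{thm:upper} finds an $\eps$-equilibrium with $O(\eps^{-2}n\log\frac{\log n}{\eps\delta})$ expected queries.
This improves on~\cite{GK} whenever $1/(\eps\delta)=n^{o(1)}$.
\item[-] \emph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that no randomized algorithm does better.
In particular, within the range of the theorem, the bound of~\cite{GK} is optimal exactly when $\eps\delta$ is polynomially small in $n$.
\item[-] \emph{Other minimax problems.}
Section~\ref{sec:ext} applies the same no-regret player to general-sum games, linear classification and multi-distribution learning.
\end{itemize}

In our algorithm, each action keeps a wealth and bets it on the action's own regret.
Poor actions are probed rarely and rich actions often.
The opponent sees the actions that are played, but not the probes.
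Hence an action that is never played has no influence on the course of the game, and this allows us to charge the estimation failures of all $n$ actions to the few that are played.

\subsection{Related Work}

\paragraph{Sublinear algorithms for games.}
Solving games by no-regret dynamics is classical~\cite{FrS}.
Deterministic algorithms need $\Omega(n^2)$ queries at constant accuracy~\cite{GK,FS}, and so do randomized algorithms at accuracy of order $1/n$~\cite{FS}.
Clarkson, Hazan and Woodruff~\cite{CHW} treat games in which one player acts on a Euclidean ball, with upper and lower bounds that differ by a factor of $\log n$.
We know of no earlier lower bound for matrix games that grows faster than $n/\eps^2$.
Variance reduction~\cite{CJST} and matrix-vector methods~\cite{HSEK,KOS} have a better dependence on $\eps$, but they read the whole matrix.

\paragraph{On-demand sampling.}
We take the architecture of our dynamics from~\cite{HJZ}: players update on single unbiased observations, and the auditor chooses its own observations according to its current weights.
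A term $n\log\log|\cH|$ appears in the lower bounds stated in~\cite{CZZ,HJZ}.
Those bounds concern fresh random samples.
The entries of a matrix are fixed, and a strategy may overfit to the entries that were read, so we need a different construction.

\paragraph{Partial feedback.}
Separating observations from plays has been studied in~\cite{AMS,SBCA}.
Audibert and Bubeck~\cite{AB} removed the logarithm from the pseudo-regret of adversarial bandits.
In self-play, pseudo-regret controls $\max_i\E(A\bar y)_i$, whereas an equilibrium requires control of $\max_i(A\bar y)_i$.
For high-probability regret against adaptive adversaries, Bacchiocchi, Cesari and Colomboni~\cite{BCC} recently showed that the logarithm is necessary.
A generic bandit guarantee therefore cannot give our bound.

\paragraph{Borrowed techniques.}
Our wealth update is the Prod update~\cite{CMS}, with a floor in the spirit of fixed share~\cite{HeW}.
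Our potential mixes polynomial and exponential behavior, as do the hybrid regularizers used for delayed bandits~\cite{ZS}.
The leave-one-out count in Lemma~\ref{lem:silent} is modeled on the sampling lemma for linear programming~\cite{Cla,GW}.
Claim~\ref{cl:exposed} is related to lower bounds on support size~\cite{Alt,KY} and to small-ball arguments for random polytopes~\cite{Men}.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex, and we assume $n\ge2$.
For $y\in\Delta_n$ and $S\subseteq[n]$, let $y(S)=\sum_{j\in S}y_j$.

\subsection{Matrix Games}
A zero-sum game is a matrix $A\in[0,1]^{n\times n}$ whose row player maximizes.
Its value is $\val(A)=\min_y\max_i(Ay)_i$.
A pair $(x,y)\in\Delta_n\times\Delta_n$ is an \emph{$\eps$-equilibrium} if
\[
\max_i(Ay)_i-\min_j(x^\top A)_j\le\eps .
\]
This implies $\max_i(Ay)_i\le\val(A)+\eps$.

\paragraph{Query complexity.}
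A query reveals one entry of $A$ exactly, and queries may be adaptive.
Let $Q(n,\eps,\delta)$ be the least $Q$ such that some randomized algorithm, on every $A$, makes at most $Q$ queries in expectation and returns an $\eps$-equilibrium with probability at least $1-\delta$.
For constant $\delta$, Markov's inequality turns our expected bounds into hard budgets of the same order.
We set
\[
\ell(n,\eps,\delta)=\ln\min\Big\{n,\ \frac{\ln n}{\eps\delta}\Big\},\qquad \ell(n,\eps,0)=\ln n .
\]

\subsection{Technical Background}
We use the Chernoff, Hoeffding and Azuma inequalities, and the following two standard bounds.
\emph{Ville's inequality} says that a nonnegative supermartingale started at $x$ ever reaches $b$ with probability at most $x/b$.
\emph{Bernstein's inequality} says that an average of $m$ independent variables, each of variance at most $V$ and within $b$ of its mean, exceeds its expectation by $u$ with probability at most $\exp(-mu^2/(2V+2bu/3))$.
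The lower bound needs two more facts.

\begin{fact}[Nets for halfspaces~\cite{HW,BEHW}]
\label{fact:net}
There is an absolute constant $C$ with the following property.
For every distribution on $\mathbb R^m$ and all $\alpha,\beta\in(0,1/2)$, an i.i.d.\ sample of size at least $C\alpha^{-1}(m\ln(1/\alpha)+\ln(1/\beta))$ meets every closed halfspace of mass at least $\alpha$, with probability at least $1-\beta$.
\end{fact}

\begin{fact}
\label{fact:anti}
Let $\xi_1,\dots,\xi_m\in\{\pm1\}$ be independent with $|\E\xi_j|\le1/2$.
For every $y\in\mathbb R^m$, we have $\Pr(\langle y,\xi\rangle\ge\E\langle y,\xi\rangle)\ge1/12$.
\end{fact}
\begin{proof}
Let $Z=\langle y,\xi-\E\xi\rangle$ and $s^2=\E Z^2$. We may assume $s>0$.
A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\E Z^4\le3s^4$.
H\"older's inequality gives $\E|Z|\ge s^3/(\E Z^4)^{1/2}\ge s/\sqrt3$.
Since $\E Z=0$, we also have $\E|Z|=2\,\E[Z\,1\{Z\ge0\}]\le2s\Pr(Z\ge0)^{1/2}$.
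\end{proof}

\section{Overview of Our Approach}
The upper bound has two steps.
We first reduce equilibrium computation to an online problem in which the player's observations are hidden from its environment.
We then exploit this restriction to obtain low regret from few observations.

\subsection{Equilibrium Computation as Online Learning with Hidden Probes}
\label{sec:model}
Fix $\eps\in(0,1/2]$.
The \emph{hidden-probe problem} has $n$ actions and $T$ rounds.
In round $t$, the environment picks a gain vector $g_t\in\mathbb R^n$, which is not revealed.
The player then plays an action $i_t$ and may \emph{probe} any set of actions.
A probe of $i$ returns a variable $z_{t,i}$, drawn with fresh randomness from a law that satisfies
\begin{equation}
\label{eq:probe}
\E z_{t,i}=r_{t,i}:=g_t(i)-g_t(i_t),\qquad \E z_{t,i}^2\le1,\qquad |z_{t,i}|\le1/\eps .
\end{equation}
The environment chooses $g_t$, and one such law for each possible pair $(i,i_t)$, as a function of its own random seed $\omega_0$ and of $i_1,\dots,i_{t-1}$ \emph{only}.
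The player's regret is $\max_i\sum_{t\le T}r_{t,i}$.
Probes in matrix games are noiseless; we allow noise for use in Section~\ref{sec:ext}.

\begin{fact}
\label{fact:selfplay}
Let two hidden-probe players with independent randomness play rows $i_t$ and columns $j_t$ of $A$ simultaneously, with gain vectors $(A_{ij_t})_i$ and $(-A_{i_tj})_j$.
Then each faces a valid environment, and each probe costs two queries.
If both regrets are at most $\eps T$, the empirical distributions $(\bar x,\bar y)$ of the plays form a $2\eps$-equilibrium.
\end{fact}
\begin{proof}
The column $j_t$ is a function of the column player's randomness and of $i_1,\dots,i_{t-1}$.
A probe of row $i$ returns $A_{ij_t}-A_{i_tj_t}\in[-1,1]$.
The same holds with the roles exchanged.
The two regrets sum to $T(\max_i(A\bar y)_i-\min_j(\bar x^\top A)_j)$.
\end{proof}

\subsection{Where the Iterated Logarithm Comes From}
We describe both bounds informally before proving them.

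Suppose that an action with large regret becomes very rich, except with probability $p$.
This can be arranged with about $\log(1/p)/\eps^2$ probes per action.
A union bound over actions would require $p<1/n$.
Instead, imagine running the game with action $i$ forbidden from being played.
If $i$ has large regret in that run, then with probability $1-p$ it is played or becomes very rich in the real run.
Only $O(T)$ actions do either, in expectation.
So only $O(T)$ actions are at risk of being overlooked, and $p\approx\delta/T$ suffices.
Since $T\approx\log(n)/\eps^2$, we obtain $\log(1/p)\approx\ell(n,\eps,\delta)$.

The number $\log(n)/\eps^2$ also governs the lower bound.
Plant that many rows with a bias of order $\eps$ in a random sign matrix.
A column player who knows these rows can cancel all their biases by reweighting the columns, so the value stays close to zero.
No strategy can compensate for a constant fraction of all rows.
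A good strategy must therefore locate essentially every planted row, which requires screening the rows with miss probability about $\delta\eps^2/\log n$.

\section{No-Regret Learning with On-Demand Probes}
In this section, we present Algorithm~\ref{alg:probe}, the player behind all of our upper bounds.

\begin{algorithm}[h]
\caption{On-Demand Probing.}
\label{alg:probe}
\begin{algorithmic}
\STATE \textbf{Input:} Number of actions $n$, horizon $T$, accuracy $\eps$, failure probability $\delta$;
\STATE \textbf{Initialize:} $\eta=\eps/6$, $L=\ln(20T^2/\delta)$, $\lambda=2L/(\eta^2T)$, and wealths $W_{1,i}=1$ for $i\in[n]$;
\STATE Define the probing rate $\rho(W)=\lambda(1+W)/(1+\lambda W)$;
\FOR{$t=1,\dots,T$}
\STATE Play $i_t=i$ with probability proportional to $W_{t,i}\,\rho(W_{t,i})$;
\STATE Probe each action $i$ independently with probability $\rho(W_{t,i})$;
\STATE Set $W_{t+1,i}=\max\{W_{t,i}(1+\eta z_{t,i}),\,1/T\}$ if $i$ was probed, and $W_{t+1,i}=W_{t,i}$ otherwise;
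\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:regret}
Let $\eps,\delta\in(0,1/2]$ and $T\ge72\,\eps^{-2}\ln(20nT^2/\delta)$.
In every hidden-probe problem, Algorithm~\ref{alg:probe} has regret at most $\eps T$ with probability at least $1-\delta$.
Its expected number of probes is at most $216\,n\,\eps^{-2}\ln(20T^2/\delta)$.
\end{theorem}

Before proving the theorem, we establish three lemmas.
Put $B=4n/\delta$ and $p=2Te^{-L}=\delta/(10T)$.
The assumption on $T$ gives $\eta^2T\ge2\max\{L,\ln B\}$.
In particular $\lambda\le1$, so $0<\rho(W)\le\min\{1,\lambda(1+W)\}$.
Let $\cF_t$ be generated by $\omega_0$ and everything that happened before round $t$, and let $\cF_t^+$ also include $i_t$ when $t\le T$.

The first lemma says that the actions cannot make money collectively.
\begin{lemma}
\label{lem:wealth}
The total wealth $\Phi_t=\sum_iW_{t,i}$ satisfies $\E\Phi_t\le2n$ for all $t\le T+1$, and $\Pr(\max_t\Phi_t>B)\le\delta/2$.
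\end{lemma}
\begin{proof}
Let $w_i=W_{t,i}\rho(W_{t,i})$.
The vector $g_t$ is $\cF_t$-measurable and $i_t$ is drawn in proportion to $w$, so $\sum_iw_i\,\E[r_{t,i}\mid\cF_t]=0$.
The floor adds at most $1/T$ to each wealth. Therefore
\[
\E[\Phi_{t+1}\mid\cF_t]\le\Phi_t+\eta\sum_iw_i\,\E[r_{t,i}\mid\cF_t]+\frac nT=\Phi_t+\frac nT .
\]
Thus $\Phi_t+n(T+1-t)/T$ is a nonnegative supermartingale that starts at $2n$. Both statements follow, the second by Ville's inequality.
\end{proof}

The second lemma says that an individual action with large regret does make money.
\begin{lemma}
\label{lem:detect}
For every action $i$ and round $s$,
\[
\Pr\Big(\exists\,t\in\{s,\dots,T\}:\ \sum_{u=s}^tr_{u,i}\ge3\eta T\ \text{ and }\ W_{t+1,i}\le B\ \Big|\ \cF_s^+\Big)\le p .
\]
The bound also holds if the plays and the environment's moves are replaced by any fixed sequences.
\end{lemma}
\begin{proof}
Consider the decreasing function $G(W)=W^{-\lambda}(1+1/W)^{1-\lambda}$.
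Suppose that $i$ has wealth $W$ and that a probe returns $z$.
Note that $|\eta z|\le1/6$, and put $a=\eta z/(1+\eta z)$.
The wealth before flooring is $W'=W/(1-a)$.
By the weighted AM--GM inequality,
\[
\frac{G(W')}{G(W)}=(1-a)^\lambda\Big(1-\frac a{1+W}\Big)^{1-\lambda}
\le1-a\Big(\lambda+\frac{1-\lambda}{1+W}\Big)=1-\frac{\lambda a}{\rho(W)} .
\]
Flooring can only decrease $G$.
The probe happens with probability $\rho(W)$, and $a\ge\eta z-2\eta^2z^2$.
Hence \eqref{eq:probe} gives
\[
\E[G(W_{t+1,i})\mid\cF_t^+]\le G(W_{t,i})\big(1-\lambda\eta(r_{t,i}-2\eta)\big)\le G(W_{t,i})\,e^{-\lambda\eta(r_{t,i}-2\eta)} .
\]
It follows that $X_t=G(W_{t,i})\exp\big(\lambda\eta\sum_{u=s}^{t-1}(r_{u,i}-2\eta)\big)$, for $t\ge s$, is a nonnegative supermartingale with respect to $(\cF_t^+)$.
Because of the floor, $X_s\le1+1/W_{s,i}\le2T$.
On the event in the statement,
\[
X_{t+1}\ge B^{-\lambda}e^{\lambda\eta^2T}\ge e^{\lambda\eta^2T/2}=e^L .
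\]
Ville's inequality bounds its probability by $2Te^{-L}=p$.
The argument did not use how the plays were chosen.
\end{proof}

Summing Lemma~\ref{lem:detect} over all actions would give $np$, which is too large.
The third lemma replaces $n$ by $4T$.
Let $\tau_i$ be the first round in which $i$ is played, with $\tau_i=T+1$ if there is none.
\begin{lemma}
\label{lem:silent}
$\Pr\big(\max_t\Phi_t\le B\ \text{ and }\ \exists i:\ \sum_{t<\tau_i}r_{t,i}\ge3\eta T\big)\le4Tp$.
\end{lemma}
\begin{proof}
Give each action $i$ an independent seed $\omega_i$.
For each round, this seed contains a standard exponential variable $e_{t,i}$, a uniform variable that decides whether $i$ is probed, and the randomness of that probe.
We realize the play as
\[
i_t=\arg\min_{k\in[n]}\ \frac{e_{t,k}}{W_{t,k}\,\rho(W_{t,k})},
\]
which has the required distribution.

Fix $i$. The \emph{muted run} uses the same seeds, but takes this minimum over $k\ne i$.
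Action $i$ is still probed and its wealth is still updated.
We mark the quantities of the muted run with a tilde.
Induction on $t$ gives two properties.
\begin{enumerate}
\item[(a)] The muted plays and environment moves are functions of $\omega_{-i}=(\omega_k)_{k\in\{0,\dots,n\}\setminus\{i\}}$. Here we use that the environment sees only the plays.
\item[(b)] In every round $t<\tau_i$, the two runs have the same environment move, the same play and the same updated wealths.
\end{enumerate}
Let $\sigma_i$ be the first $t\le T$ with $\sum_{u\le t}\tilde r_{u,i}\ge3\eta T$, or $\infty$ if there is none, and define
\[
E_i=\{\sigma_i\le T\ \text{ and }\ \widetilde W_{\sigma_i+1,i}\le B\}.
\]
By (b), the event in the lemma is contained in $\bigcup_iE_i$.

By (a), conditioning on $\omega_{-i}$ fixes $\sigma_i$, the plays and the environment's moves.
Lemma~\ref{lem:detect} for fixed sequences therefore gives
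\begin{equation}
\label{eq:loo1}
\Pr(E_i)\le p\,\Pr(\sigma_i\le T).
\end{equation}
Now suppose that $\sigma_i\le T$ but $E_i$ does not occur.
Either $\tau_i\le\sigma_i$, or (b) shows that the real wealth $W_{\sigma_i+1,i}$ exceeds $B$. Hence
\begin{equation}
\label{eq:loo2}
\Pr(\sigma_i\le T)\le\Pr(E_i)+\Pr(\tau_i\le T)+\sum_{t=2}^{T+1}\Pr(W_{t,i}>B).
\end{equation}
At most $T$ actions are ever played, so $\sum_i\Pr(\tau_i\le T)\le T$.
By Markov's inequality and Lemma~\ref{lem:wealth}, $\sum_i\Pr(W_{t,i}>B)\le2n/B\le1$ for each $t$.
Substituting \eqref{eq:loo2} into \eqref{eq:loo1} and summing over $i$ yields $(1-p)\sum_i\Pr(E_i)\le2Tp$.
The lemma follows because $p\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:wealth}, the expected number of probes is at most $\sum_t\lambda(n+\E\Phi_t)\le3n\lambda T=216\,nL/\eps^2$.

For each round $s$, apply Lemma~\ref{lem:detect} to the action $i_s$, which is $\cF_s^+$-measurable.
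With probability at least $1-Tp$, no round $s$ has both $\sum_{t=s}^Tr_{t,i_s}\ge3\eta T$ and $W_{T+1,i_s}\le B$.
Combine this with Lemmas~\ref{lem:wealth} and~\ref{lem:silent}.
With probability at least $1-\delta/2-5Tp=1-\delta$, all wealths stay at most $B$ and every action $i$ satisfies
\[
\sum_{t<\tau_i}r_{t,i}<3\eta T\qquad\text{and}\qquad\sum_{\tau_i\le t\le T}r_{t,i}<3\eta T .
\]
The regret is then at most $6\eta T=\eps T$.
\end{proof}

\section{Zero-Sum Games}
In this section, we prove matching bounds on $Q(n,\eps,\delta)$.

\subsection{Query Complexity Upper Bound}
\begin{theorem}
\label{thm:upper}
For all $\eps\in(0,1/2]$ and $\delta\in[0,1/2]$, we have $Q(n,\eps,\delta)=O\big(n\,\eps^{-2}\,\ell(n,\eps,\delta)\big)$.
\end{theorem}
\begin{proof}
Suppose first that $\delta>0$.
Let both players run Algorithm~\ref{alg:probe} with parameters $(\eps/2,\delta/2)$ and $T=\lceil C\eps^{-2}\ln\frac n{\eps\delta}\rceil$.
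For a large absolute constant $C$, the condition of Theorem~\ref{thm:regret} holds.
By Fact~\ref{fact:selfplay}, we obtain an $\eps$-equilibrium with probability at least $1-\delta$.
The expected number of queries is $O(n\eps^{-2}\ln(T/\delta))=O(n\eps^{-2}\ln\frac{\ln n}{\eps\delta})$.

It remains to achieve zero error with $O(n\eps^{-2}\ln n)$ expected queries.
If $\eps\le n^{-1/2}$, read the whole matrix.
Otherwise run the above algorithm with $\delta=1/2$, so that $T=O(\eps^{-2}\ln n)$.
Its output can be checked exactly with $2nT$ queries, and we repeat until the check succeeds.
\end{proof}

\paragraph{Running time.}
Assume that arithmetic, logarithms and uniform random numbers have unit cost.
For $\eps,\delta\ge1/n$, the self-play algorithm then runs in expected time $O(n\eps^{-2}\ln\frac{\ln n}{\eps\delta})$.
Store the actions in buckets according to $\lfloor\log_2W\rfloor$, and maintain the total of $W\rho(W)$ in each bucket.
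Within a bucket, $\rho(W)$ varies by a factor of at most $2$ and $W\rho(W)$ by a factor of at most $4$.
We draw $i_t$ by choosing a bucket and rejection sampling inside it.
We select the probes in a bucket by geometric skips at an upper bound on its rates, followed by rejection.
The expected cost of a round is proportional to its expected number of probes plus the number of buckets.
There are at most $\log_2(T\Phi_t)+2$ buckets, so the overhead is $O(n+T\log(nT))=O(n+\eps^{-2}\log^2n)$ in expectation.

\subsection{Query Complexity Lower Bound}
We now show that Theorem~\ref{thm:upper} is tight.
The lower bound holds for matrices with entries in $\{0,1\}$, and even if the algorithm only has to output the column player's strategy.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $\kappa\in(0,1/2)$ and all $n\ge n_0(\kappa)$.
If $n^{-1/2+\kappa}\le\eps\le10^{-3}$ and $0\le\delta\le1/3$, then
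\[
Q(n,\eps,\delta)\ge c\,\kappa\,n\,\eps^{-2}\,\ell(n,\eps,\delta).
\]
\end{theorem}

We first describe the hard distribution. Set
\[
\gamma=400\eps\le0.4,\qquad m=\lceil n^{1-\kappa}\rceil,\qquad k=\frac{\kappa\ln n}{8\gamma^2},\qquad\pi=\frac kn .
\]
Each $i\in[n]$ joins a \emph{planted set} $P$ independently with probability $\pi$.
Given $P$, the matrix $M\in\{\pm1\}^{n\times m}$ has independent entries, with mean $\gamma$ in planted rows and mean $0$ in the other rows.
The game $A$ has entries $(1+M_{ij})/2$, and it is made square by appending copies of its first column.

Below, $o(1)$ refers to $n\to\infty$ with $\kappa$ fixed, uniformly in $\eps$, $\delta$ and the algorithm.
Note that $m\gamma^2\ge n^\kappa$, $n\gamma^2\ge n^{2\kappa}$ and $\pi=o(1)$.
The next lemma shows that the planted rows barely raise the value.

\begin{lemma}
\label{lem:value}
For large $n$, $\Pr(\val(M)>\gamma/200)\le n^{-\kappa/4}$.
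\end{lemma}
\begin{proof}
By the Chernoff bound, $\Pr(|P|>2k)\le e^{-k/3}\le n^{-\kappa/3.84}$.
Condition on a set $P$ with $|P|\le2k$. The columns are then independent.
Give column $j$ the weight $K_j=\prod_{i\in P}(1+\gamma M_{ij})^{-1}$, the likelihood ratio of a uniform column to the actual one.
Then $\E K_j=1$, $\E[K_jM_{ij}]=0$ for every $i\in[n]$, and
\[
\E K_j^2=(1-\gamma^2)^{-|P|}\le e^{4\gamma^2k}=n^{\kappa/2}=:V .
\]
Let $u=\gamma/1000$ and $\bar K_j=\min\{K_j,V/u\}$.
Then $\E[K_j-\bar K_j]\le(u/V)\,\E K_j^2\le u$, so $\E\bar K_j\ge1-u$ and $\E[\bar K_jM_{ij}]\le u$.
Apply Bernstein's inequality with $b=2V/u$.
Except with probability $(n+1)\exp(-mu^2/(4V))$, we have
\[
\frac1m\sum_j\bar K_j\ge1-2u\qquad\text{and}\qquad\frac1m\sum_j\bar K_jM_{ij}\le2u\quad\text{for all }i .
\]
The strategy proportional to $\bar K$ then shows that $\val(M)\le2u/(1-2u)\le\gamma/200$.
Since $mu^2/V\ge10^{-6}n^{\kappa/2}$, the exceptional probability decays faster than any power of $n$.
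\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an algorithm with failure probability at most $\delta$ and at most $Q$ expected queries on every input, and put $q=20Q/n$.
We will show that $\gamma^2q\ge\frac\kappa{64}\,\ell(n,\eps,\delta)$, which proves the theorem.
Since $\ell\le\ln n$, we may assume
\begin{equation}
\label{eq:qsmall}
\gamma^2q\le\tfrac\kappa2\ln n .
\end{equation}

Run the algorithm on the random game $A$.
After merging the copied columns, it queries entries of $M$, without loss of generality never the same one twice, and outputs $y\in\Delta_m$.
Let $\cG$ be the event that $\max_i(My)_i\le\gamma/100$.
An $\eps$-equilibrium satisfies $\max_i(My)_i\le\val(M)+2\eps$, and $2\eps=\gamma/200$.
For large $n$, Lemma~\ref{lem:value} therefore gives
\begin{equation}
\label{eq:good}
\Pr(\cG^c)\le\delta':=\delta+n^{-\kappa/4}\le0.34 .
\end{equation}

The \emph{transcript} consists of the algorithm's coins, its queries and their answers. It determines $y$.
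Let $S_i$ be the set of columns queried in row $i$, and let $N=\sum_i|S_i|$.
By Markov's inequality, $\Pr(N>qn)\le0.05$. Define
\[
\Lambda_i=\prod_{j\in S_i}(1+\gamma M_{ij}),\qquad a_i=\sum_{j\in S_i}y_jM_{ij},\qquad\theta=\frac{(1-\gamma^2)^{8q}}{100}.
\]
Call row $i$ \emph{cleared} if $\Lambda_i<\theta$, \emph{offset} if $a_i<-\gamma/4$, and \emph{exposed} if $y(S_i)>1/2$.
Call it \emph{dangerous} if it is none of these.
These labels are functions of the transcript.
The following claims, which we prove afterwards, limit each of the three ways of dealing with a row.

\begin{claim}
\label{cl:cleared}
$\Pr(N\le qn\text{ and at least }n/4\text{ rows are cleared})\le0.08$.
\end{claim}
\begin{claim}
\label{cl:offset}
$\Pr(\cG\text{ holds and at least }n/4\text{ rows are offset})=o(1)$.
\end{claim}
\begin{claim}
\label{cl:exposed}
$\Pr(\cG\text{ holds, }N\le qn\text{, and at least }n/4\text{ rows are exposed})=o(1)$.
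\end{claim}

Consequently, with probability at least $0.66-0.05-0.08-o(1)\ge1/2$, at least $n/4$ rows are dangerous.
Condition on such a transcript.
Once the coins are fixed, the transcript occurs exactly when the queried entries take their recorded values.
So the rows remain independent, and row $i$ is planted with probability $\pi\Lambda_i/(1-\pi+\pi\Lambda_i)$.
For a dangerous row this is at least $\pi\theta$, because $\Lambda_i\ge\theta$ and $\theta\le1$.

If a dangerous row is planted, its unqueried entries are independent with mean $\gamma$.
Its payoff $(My)_i$ then has conditional mean $a_i+\gamma(1-y(S_i))\ge\gamma/4$.
By Fact~\ref{fact:anti}, each dangerous row thus violates $\cG$ with probability at least $\pi\theta/12$, independently of the others.
Together with \eqref{eq:good}, this gives
\[
\delta'\ge\Pr(\cG^c)\ge\tfrac12\big(1-e^{-k\theta/48}\big).
\]
Since $-\ln(1-2\delta')\le4\delta'$ for $\delta'\le0.34$, we get $k\theta\le192\,\delta'$.
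Using $\theta\ge e^{-16\gamma^2q}/100$, we conclude that
\[
e^{16\gamma^2q}\ge\frac k{19200\,\delta'}\ge\frac k{38400}\min\Big\{\frac1\delta,\ n^{\kappa/4}\Big\}.
\]
For large $n$ we have $k/38400\ge\sqrt{(\ln n)/\eps}$.
The right side is then at least $\min\{n,\frac{\ln n}{\eps\delta}\}^{\kappa/4}$, and taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cleared}]
Condition on $P$ and on the algorithm's coins.
A newly queried entry $\xi$ of row $i$ is independent of the past.
The expectation of $(1+\gamma\xi)^{-1}$ is $1$ if $i\in P$, and $(1-\gamma^2)^{-1}$ otherwise.
In both cases $(1-\gamma^2)^{|S_i|}/\Lambda_i$ evolves as a nonnegative supermartingale that starts at $1$.
Hence $\Pr(|S_i|\le8q\text{ and }\Lambda_i<\theta)\le1/100$.
By Markov's inequality, the probability that $n/8$ or more rows have both properties is at most $0.08$.
When $N\le qn$, at most $n/8$ rows have $|S_i|>8q$, and the claim follows.
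\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:offset}]
We have $\Pr(|P|>n/8)\le8\pi=o(1)$.
Condition on a set $P$ with $|P|\le n/8$ and on a transcript with at least $n/4$ offset rows.
At least $n/8$ offset rows are not planted, and their unqueried entries are independent uniform signs.
By symmetry, each of them has $(My)_i<-\gamma/4$ with probability at least $1/2$, independently.
So with probability $1-e^{-\Omega(n)}$, at least $n/20$ rows do.
If $\cG$ also holds, then
\[
\frac1n\sum_i(My)_i\le\frac\gamma{100}-\frac\gamma{80}=-\frac\gamma{400},
\]
and some column of $M$ has average at most $-\gamma/400$.
Without any conditioning, the entries of a column are independent with nonnegative mean.
By Hoeffding's inequality, such a column exists with probability at most $m\exp(-n\gamma^2/320000)=o(1)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:exposed}]
The rows of $M$ are i.i.d., and their law is at least $(1-\pi)U\ge U/2$, where $U$ is uniform on $\{\pm1\}^m$.
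Put $\alpha=n^{-\kappa/2}/288$, so that $\alpha^{-1}m\ln n=o(n)$.
By Fact~\ref{fact:net} with $\beta=1/n$, with probability $1-o(1)$ every closed halfspace $H$ with $U(H)\ge2\alpha$ contains a row of $M$.
We show that this excludes the event in the claim.

Suppose that $N\le qn$ and at least $n/4$ rows are exposed.
Let $c_j\in[0,1]$ be the fraction of rows in which column $j$ was queried. Then
\[
\sum_jc_j\le q\qquad\text{and}\qquad\sum_jy_jc_j=\frac1n\sum_iy(S_i)\ge\frac18 .
\]
Let $\nu$ be the product law on $\{\pm1\}^m$ with means $\gamma c_j$, and let $H=\{\xi:\langle y,\xi\rangle\ge\gamma/8\}$.
Fact~\ref{fact:anti} gives $\nu(H)\ge1/12$.
By the Cauchy--Schwarz inequality and \eqref{eq:qsmall},
\[
\frac1{144}\le\nu(H)^2\le U(H)\,\E_U\Big[\Big(\frac{d\nu}{dU}\Big)^2\Big]=U(H)\prod_j(1+\gamma^2c_j^2)\le U(H)\,e^{\gamma^2q}\le U(H)\,n^{\kappa/2}.
\]
Thus $U(H)\ge2\alpha$. Some row has $(My)_i\ge\gamma/8$, and $\cG$ fails.
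\end{proof}

\section{Extensions to Other Minimax Problems}
\label{sec:ext}
Theorem~\ref{thm:regret} allows any opponent that does not see the probes.
In this section, we use it with three further opponents.
Throughout, $\eps,\delta\in(0,1/2]$.

\paragraph{General-sum games.}
In a bimatrix game with payoffs in $[0,1]$, a query returns both payoffs of an action pair.
A distribution over action pairs is an \emph{$\eps$-coarse correlated equilibrium} if neither player gains more than $\eps$ by switching to a fixed action.
\begin{corollary}
\label{cor:cce}
An $\eps$-coarse correlated equilibrium of an $n\times n$ bimatrix game can be found, with probability at least $1-\delta$, using $O(n\eps^{-2}\ell(n,\eps,\delta))$ expected queries.
This is optimal, up to a factor depending only on $\kappa$, whenever $(n,2\eps,\delta)$ is in the range of Theorem~\ref{thm:lower}.
\end{corollary}
\begin{proof}
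Repeat the proof of Theorem~\ref{thm:upper} with each player using its own payoffs, and output the empirical distribution of the pairs $(i_t,j_t)$.
The two regret bounds are the equilibrium conditions.
Conversely, the marginals of an $\eps$-coarse correlated equilibrium of $(A,1-A)$ form a $2\eps$-equilibrium of $A$.
\end{proof}

\paragraph{Linear classification.}
Let $a_1,\dots,a_n$ lie in the Euclidean unit ball of $\mathbb R^d$, and let a query return one coordinate of one point.
The optimal margin is $\sigma=\max_{\|x\|\le1}\min_i\langle a_i,x\rangle$.
The sublinear perceptron of~\cite{CHW} approximates it with $O(\eps^{-2}(n+d)\log n)$ queries.
\begin{corollary}
\label{cor:margin}
With $O(\eps^{-2}(d+n\log\frac{\log n}\eps))$ expected queries, one can find $\bar x$ in the unit ball with $\E\min_i\langle a_i,\bar x\rangle\ge\sigma-\eps$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:probe} on the $n$ points with $\delta=\eps$ and $T=\lceil C\eps^{-2}\ln(n/\eps)\rceil$.
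The opponent starts at $x_1=0$.
After round $t$, with probability $\mu=1/(\eps^2T)$, it reads $a_{i_t}$ and projects $x_t+\eps a_{i_t}$ onto the ball; otherwise it stays at $x_t$.
For an optimal $x^*$,
\[
\E\|x_{t+1}-x^*\|^2\le\E\|x_t-x^*\|^2-2\mu\eps\,\E\langle a_{i_t},x^*-x_t\rangle+\mu\eps^2 .
\]
Summing over $t$ gives $\E\frac1T\sum_t\langle a_{i_t},x_t\rangle\ge\sigma-\eps$. The opponent makes $d/\eps^2$ expected queries.

For probes we use the estimator of~\cite{CHW}.
Draw a coordinate $j$ with probability $x_{t,j}^2/\|x_t\|^2$ and form $a_{i,j}\|x_t\|^2/x_{t,j}$, or $0$ if $x_t=0$.
This has mean $\langle a_i,x_t\rangle$ and second moment at most $1$.
Let $v_t(i)$ be its truncation to $[-1/\eps,1/\eps]$, which moves the mean by at most $\eps$.
Then $z_{t,i}=(v_t(i_t)-v_t(i))/2$ satisfies \eqref{eq:probe} for $g_t(i)=-\E[v_t(i)\mid x_t]/2$.

By Theorem~\ref{thm:regret}, the quantity $\max_i\frac1T\sum_t\langle a_{i_t}-a_i,x_t\rangle$ is at most $4\eps$ with probability at least $1-\eps$, and it never exceeds $2$.
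Hence $\bar x=\frac1T\sum_tx_t$ has expected margin at least $\sigma-7\eps$. Rescale $\eps$.
\end{proof}

\paragraph{Multi-distribution learning.}
Finally, we return to the setting of~\cite{HJZ}.
We have a finite class $\cH$, a loss with values in $[0,1]$, and sample access to distributions $D_1,\dots,D_n$.
Write $R_i(h)$ for the expected loss on $D_i$, and $\mathrm{OPT}=\min_{h\in\cH}\max_iR_i(h)$.
\begin{corollary}
\label{cor:mdl}
With $O\big(\eps^{-2}\big(\log|\cH|+n\log\frac{\log(n|\cH|)}{\eps\delta}\big)\big)$ expected samples, one can find a randomized hypothesis $\bar h$ such that $\max_iR_i(\bar h)\le\mathrm{OPT}+\eps$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $T=\lceil C\eps^{-2}\ln\frac{n|\cH|}{\eps\delta}\rceil$.
The auditor runs Algorithm~\ref{alg:probe} with gains $g_t(i)=R_i(h_t)$.
A probe returns the difference between the losses of $h_t$ on fresh samples from $D_i$ and $D_{i_t}$.
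The learner chooses the randomized hypothesis $h_t$ by Hedge, which it updates after round $t$ on its own fresh sample from $D_{i_t}$.
Hedge has regret $O(\sqrt{T\log|\cH|})$~\cite{FrS}.
By Azuma's inequality, $\frac1T\sum_tR_{i_t}(h_t)\le\mathrm{OPT}+\eps$ with probability at least $1-\delta$.
Theorem~\ref{thm:regret} then shows that $\bar h=\frac1T\sum_th_t$ has $\max_iR_i(\bar h)\le\mathrm{OPT}+2\eps$ with probability at least $1-2\delta$.
The expected number of samples is $T+O(n\eps^{-2}\ln(T/\delta))$. Rescale $\eps$ and $\delta$.
\end{proof}

\section{Conclusions}
We determined the randomized query complexity of zero-sum games up to constant factors for $n^{-1/2+\Omega(1)}\le\eps\le10^{-3}$ and every $\delta\le1/3$.
Both bounds reflect the same fact: about $\log(n)/\eps^2$ rows matter to an approximate equilibrium, and the confidence needed for each row depends on this number rather than on $n$.
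Probing on demand allows an algorithm to pay only for that confidence.

Two regimes remain open.
For $\eps\le n^{-1/2+o(1)}$, our results place the complexity only between $n^{2-o(1)}$ and $n^2$.
For very unbalanced $n\times m$ games with $m\ll n$, we do not know whether the factor $\log\log n$ can be lowered to $\log\log m$.

\end{document}
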